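\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}
\title[Sampling thresholds for measurable feedback]{Sharp sampling thresholds for systems with measurable feedback and small nondegenerate noise}
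\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast a feedback law with no regularity must be sampled for the sample-and-hold system to behave like the continuous-time closed loop, when both are driven by noise of size $\eps$. The drift is bounded, Lipschitz in the current state and only Borel in the last sample. The noise has a smooth, uniformly elliptic Brownian part and a Poisson part of finite intensity. We bound the R\'enyi divergences between finitely many observations of the two systems, uniformly over this class. For a fixed time horizon and $O(\eps^{-2})$ observation times, the bound gives three thresholds for the sampling period $\delta$. Large deviation exponents are preserved if $\delta=o(\eps^2)$, laws are preserved in total variation if $\delta=o(\eps^4)$, and probabilities of size $e^{-O(\eps^{-2})}$ are preserved up to a factor $1+o(1)$ if $\delta=o(\eps^6)$. In dimension at least two, each threshold is sharp for the class. For $\eps^4\ll\delta\ll\eps^2$, we also construct a single planar feedback law for which, along a subsequence, the two systems converge to different deterministic trajectories.
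\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}
A feedback law is usually designed in continuous time and then run on a digital device, which reads the state every $\delta$ time units and holds the control in between. The laws that control theory produces are often discontinuous. Relay, bang-bang and quantized controllers are examples, and some controllable systems cannot be stabilized by any continuous law \cite{CLSS}. For such laws the closed-loop ordinary differential equation ({\sc ode}) may have many solutions or none. A nondegenerate noise of size $\eps$ restores well-posedness \cite{Ver}, and it then decides which trajectory is followed as $\eps\searrow0$ \cite{BB,FMP,PP}.

The interplay of $\eps$ and $\delta$ for smooth feedback was studied by Dhama and Pahlajani \cite{DP1,DP2} and, for general nonlinear systems with jumps, by Dhama \cite{Dh}. In these works the critical scale is $\delta\asymp\eps$. Faster sampling leaves no trace in the limiting fluctuations, while at the critical scale an extra drift appears. Non-Lipschitz coefficients and rare events are both listed as open directions in \cite[Section 6]{Dh}. They lead to the following question: \emph{how small must $\delta$ be, relative to $\eps$, for sampling to leave no trace whatever the feedback law is?} We answer it for bounded drifts, nondegenerate Brownian noise and jumps of finite intensity, in every dimension $n\ge2$.

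More precisely, let $\pi_\delta(t)\triangleq\delta\lfloor t/\delta\rfloor$. We consider the stochastic differential equation ({\sc sde}) of \cite{Dh},
\begin{equation}\label{E:Y}
dY_t=c(Y_t,Y_{\pi_\delta(t)})\,dt+\eps\sigma(Y_t)\,dW_t+\eps\int_EF(Y_{t-},z)\widetilde N(dt,dz),\qquad Y_0=y_0\in\BR^n,
\end{equation}
but we let $c(x,y)$ be merely Borel in $y$. In general there is then no limiting {\sc ode} to expand around. We compare $Y$ instead with the continuous-time closed loop
\begin{equation}\label{E:X}
dX_t=c(X_t,X_t)\,dt+\eps\sigma(X_t)\,dW_t+\eps\int_EF(X_{t-},z)\widetilde N(dt,dz),\qquad X_0=y_0.
\end{equation}
Put $\lambda\triangleq\sqrt\delta/\eps$. Our main estimate, Theorem \ref{T:Renyi}, concerns observations of $X$ and $Y$ at $m$ times in $[0,T]$. Under Assumptions \ref{A:c}--\ref{A:F}, their R\'enyi divergence of order $q$ is at most
\[
Cq\lambda^2\left(m+T/\eps^2\right)
\]
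for all orders $q\ge2$ up to a constant multiple of $1/\lambda$. For fixed $T$ and $m=O(\eps^{-2})$, this yields the following picture (Theorem \ref{T:Regimes}).
\begin{center}
\medskip
\begin{tabular}{l|l}
sampling period & what sampling preserves\\ \hline
$\delta=o(\eps^2)$ & large deviation exponents at speed $\eps^{-2}$\\
$\delta=o(\eps^4)$ & the law of the observations, in total variation\\
$\delta=o(\eps^6)$ & probabilities of size $e^{-O(\eps^{-2})}$, up to a factor $1+o(1)$
\end{tabular}
\medskip
\end{center}
One explicit family of planar feedback laws, depending on $\eps$ and $\delta$, shows that $o$ cannot be replaced by $O$ in any line (Theorem \ref{T:Sharp}). When $\eps^4\ll\delta\ll\eps^2$, even the zero-noise limit of a fixed feedback law can be changed by sampling, along a subsequence (Theorem \ref{T:Selection}).

The smooth theory has been extended to infinite time horizons \cite{DS} and to random sampling times \cite{IK}. Practical stabilization under sampling is studied in \cite{OY}. The results closest to ours, however, come from numerical analysis: if $c(x,y)=b(y)$, $\sigma$ is constant and $F=0$, then \eqref{E:Y} is the Euler--Maruyama scheme for \eqref{E:X}. For bounded measurable $b$ and \emph{fixed} noise, its convergence is due to Gy\"ongy and Krylov \cite{GK}, and strong rates are given in \cite{DGL}. Bencheikh and Jourdain \cite{BJ} proved order $1/2$ in total variation. Rescaling their estimate and summing it over time intervals of length $\eps^2$ gives an error of order $\sqrt\delta/\eps^3$, whereas we obtain the optimal $\sqrt\delta/\eps^2$. Jourdain and Menozzi \cite{JM} bound the difference of the transition densities, with a logarithmic loss, by a multiple of a wider Gaussian. Such a bound does not control the ratio of the densities in the tails, which is what rare events require. For stable noise, Hao and Wu \cite{HW} make the dependence on $\|b\|_\infty$ explicit, with a constant that still depends on a Besov norm of $b$. Entropy and R\'enyi estimates for smooth drifts can be found in \cite{MFWB,VW}.

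Our short-time argument follows the idea of \cite{BJ,JM} of expanding both laws around the driftless semigroup. We carry it out in $L^k$ norms of likelihood ratios, on time intervals of length about $1/k$, and keep track of $k$. A martingale argument then shows that, over a time $\eps^2$, the likelihood ratio of the endpoints differs from $1$ by a sub-exponential variable of size $\lambda$. These errors are centered, so it is their squares that add up over $[0,T]$. The examples use the classical corrector method of periodic homogenization \cite{BLP}.

The paper is organized as follows. Section \ref{S:Main} contains the assumptions and the main results. Theorems \ref{T:Renyi} and \ref{T:Regimes} are proved in Section \ref{S:Comparison} from four lemmas, whose proofs occupy Section \ref{S:Lemmas}. Theorems \ref{T:Sharp} and \ref{T:Selection} are proved in Section \ref{S:Critical}. Section \ref{S:Conclusion} lists some open questions.

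\subsection*{Notation and conventions}
We write $|\cdot|$ for the Euclidean norm and the induced operator norms, $\|\cdot\|_k$ for the norm of $L^k(\BP)$, and $\|w\|_\infty\triangleq\sup_{0\le t\le T}|w_t|$ for a path $w$. The process $W$ is an $n$-dimensional Brownian motion. The Poisson random measure $N$ is independent of $W$ and has intensity $dt\,\nu(dz)$ on $(0,\infty)\times E$, where $E\triangleq\{z\in\BR^n:0<|z|<1\}$. Its compensated version is $\widetilde N$. The relation $a\lesssim b$ means $a\le Cb$. Here and elsewhere, $C$ may change from line to line, but it depends only on $n$ and on the constant $K$ of Section \ref{S:Main}.

\subsection*{Preliminaries}
For $q>1$ and probability measures $\mu\ll\mu'$, the R\'enyi divergence is
\[
\DD_q(\mu\|\mu')\triangleq\frac1{q-1}\log\int\Big(\frac{d\mu}{d\mu'}\Big)^qd\mu',
\]
and $\tv(\mu,\mu')\triangleq\sup_A|\mu(A)-\mu'(A)|$. We also write random variables in place of their laws. The divergence is nondecreasing in $q$ and does not increase under measurable maps. It dominates the relative entropy, which dominates $2\tv^2$ by Pinsker's inequality; see \cite{EH}. H\"older's inequality gives
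\begin{equation}\label{E:Holder}
\mu(A)\le\big(e^{\DD_q(\mu\|\mu')}\mu'(A)\big)^{1-1/q}.
\end{equation}
If $\theta$ is progressively measurable, $|\theta|\le\Theta$ and $\cE\triangleq\exp(\int_0^t\theta_s\cdot dW_s-\frac12\int_0^t|\theta_s|^2ds)$, then
\begin{equation}\label{E:Girsanov}
\BE[\cE^q]\le\exp\big(q(q-1)\Theta^2t/2\big)\qquad\text{for } q\ge1\text{ and for }q\le0.
\end{equation}
Finally, we use the Burkholder--Davis--Gundy inequality with its optimal order in the exponent \cite{Da}:
\begin{equation}\label{E:BDG}
\Big\|\int_0^t\theta_s\,dW_s\Big\|_k^2\lesssim k\int_0^t\|\theta_s\|_k^2\,ds,\qquad k\ge2.
\end{equation}

\section{Problem Statement and Main Results}\label{S:Main}
Let $n\ge1$, $\eps\in(0,1]$, $\delta>0$ and $K\ge1$. The data $c,\sigma,F,\nu,y_0$ may depend on $\eps$ and $\delta$, provided the following conditions hold with the same $K$.

\begin{assumption}[Drift]\label{A:c}
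The map $c:\BR^n\times\BR^n\to\BR^n$ is Borel, and for all $x,x',y$,
\[
|c(x,y)|\le K,\qquad|c(x,y)-c(x',y)|\le K|x-x'|.
\]
\end{assumption}

\begin{assumption}[Nondegenerate diffusion]\label{A:sigma}
The map $\sigma:\BR^n\to\BR^{n\times n}$ is of class $C^4$ and has invertible values. The maps $\sigma$ and $\sigma^{-1}$, and the derivatives of $\sigma$ up to order four, are bounded by $K$.
\end{assumption}

\begin{assumption}[Jumps]\label{A:F}
The map $F:\BR^n\times E\to\BR^n$ is Borel, $\nu(E)\le K\eps^{-2}$, and $\eps\int_E|F(x,z)|\,\nu(dz)\le K$ for all $x$.
\end{assumption}

\begin{remark}[Scope, existence and uniqueness]
Assumption \ref{A:c} covers $c(x,y)=f(x,\kappa(y))$ for any bounded Borel plant $f(x,u)$ that is uniformly Lipschitz in $x$, and any Borel feedback law $\kappa$. Assumption \ref{A:F} covers $F=0$, bounded $F$ with a fixed finite $\nu$, and jumps of size $\eps^2$ at rate $\eps^{-2}$. Between consecutive jump and sampling times, \eqref{E:Y} and \eqref{E:X} are nondegenerate It\^o equations with bounded Borel drift. They therefore have pathwise unique strong solutions \cite{Ver,GK}. Almost surely no jump occurs at a sampling time, so the left limits written in the drift in \cite{Dh} make no difference.
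\end{remark}

Fix observation times $0<t_1<\dots<t_m=T$, which need not be sampling times, and set
\[
\bX\triangleq(X_{t_1},\dots,X_{t_m}),\qquad\bY\triangleq(Y_{t_1},\dots,Y_{t_m}),\qquad\lambda\triangleq\frac{\sqrt\delta}{\eps},\qquad\Lambda^2\triangleq\lambda^2\Big(m+\frac T{\eps^2}\Big).
\]

\begin{theorem}[Comparison of laws]\label{T:Renyi}
Let Assumptions \ref{A:c}--\ref{A:F} hold. There are constants $\gamma\in(0,1]$ and $C$, depending only on $n$ and $K$, such that
\begin{equation}\label{E:Renyi}
\DD_q(\bY\|\bX)+\DD_q(\bX\|\bY)\le Cq\Lambda^2\qquad\text{whenever }2\le q\le\gamma/\lambda.
\end{equation}
For all $\lambda$ we have $\tv(\bX,\bY)\le C\Lambda$. If $\lambda\le\gamma/2$ and $A$ is a Borel set with $\BP(\bX\in A)=e^{-I}>0$, then
\begin{equation}\label{E:Ratio}
\left|\log\frac{\BP(\bY\in A)}{\BP(\bX\in A)}\right|\le C\big(\Lambda\sqrt I+\Lambda^2+\lambda I\big).
\end{equation}
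\end{theorem}

For $R>0$, let $\mathscr A_R$ be the class of Borel sets $A\subset(\BR^n)^m$ with $\BP(\bX\in A)\ge e^{-R/\eps^2}$.

\begin{theorem}[Three regimes]\label{T:Regimes}
Let Assumptions \ref{A:c}--\ref{A:F} hold. Fix $n,K,T,R$, and let $\eps\searrow0$ with $\delta=\delta_\eps$ and $m=O(\eps^{-2})$.
\begin{enumerate}
\item[(i)] If $\delta=o(\eps^2)$, then
\[
\sup_{A\in\mathscr A_R}\eps^2\big|\log\BP(\bY\in A)-\log\BP(\bX\in A)\big|\to0.
\]
Moreover, $X$ satisfies a large deviation principle in the Skorokhod space $D([0,T];\BR^n)$, with speed $\eps^{-2}$ and a given good rate function, if and only if $Y$ does.
\item[(ii)] If $\delta=o(\eps^4)$, then $\tv(\bX,\bY)\to0$, and the laws of $X$ and $Y$ can be coupled so that
\[
\BP\big(\|X-Y\|_\infty>\eps^2\log(1/\eps)\big)\to0.
\]
If only $\delta=O(\eps^4)$, then $X$ converges uniformly in probability to a given continuous deterministic path if and only if $Y$ does.
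\item[(iii)] If $\delta=o(\eps^6)$, then
\[
\sup_{A\in\mathscr A_R}\left|\frac{\BP(\bY\in A)}{\BP(\bX\in A)}-1\right|\to0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation]
The theorem requires no knowledge of the behavior of $X$. When $\delta=o(\eps^4)$, the coupling error is $o(\eps)$. Hence any limit theorem in law for $X$, or for $\eps^{-1}(X-y)$ with $y$ continuous and deterministic, also holds for $Y$. This includes the selection probabilities of \cite{FMP,PP}, for drifts satisfying our assumptions. The coupling need not drive the two systems with the same Brownian motion.
\end{remark}

The next two results concern the planar case
\begin{equation}\label{E:Planar}
n=2,\qquad T=1,\qquad y_0=0,\qquad\sigma=\mathrm{Id},\qquad F=0,\qquad c(x,y)=\kappa(y).
\end{equation}
They extend to $n>2$ by adding coordinates with zero drift. Superscripts denote coordinates of processes, and
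\[
\beta\triangleq\frac1{2(\sqrt e-1)}=0.7707\ldots
\]

\begin{theorem}[Sharpness]\label{T:Sharp}
In the setting \eqref{E:Planar}, let $\kappa(y)=(\sin(y_1/r),\cos(y_1/r))$ with $r\triangleq\eps\sqrt\delta$. Fix $\ell>0$ and let $\eps\searrow0$.
\begin{enumerate}
\item[(i)] If $\delta=\ell^2\eps^2$ and $\ell$ is small enough, there is a half-plane $A$ such that $\BP(Y_1\in A)\to1$, while all limit points of $\eps^2\log\BP(X_1\in A)$ lie in $[-1/2,0)$.
\item[(ii)] If $\delta=\ell^2\eps^4$, then $X^{(2)}_1/\eps$ and $Y^{(2)}_1/\eps$ converge in law to normal variables with variance $1$ and means $-\ell$ and $-\beta\ell$, respectively.
\item[(iii)] If $\delta=\ell^2\eps^6$, then $\eps^2\log\BP(X^{(2)}_1\ge1)\to-1/2$ and
\[
\BP(Y^{(2)}_1\ge1)\big/\BP(X^{(2)}_1\ge1)\to e^{(1-\beta)\ell}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Sampling can change the zero-noise limit]\label{T:Selection}
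Consider any sequence of pairs $(\eps,\delta)$ with $\eps\to0$, $\delta/\eps^2\to0$ and $\delta/\eps^4\to\infty$. There are a single bounded Borel map $\kappa:\BR^2\to\BR^2$ and two different continuous deterministic paths $y^-,y^+$ such that, in the setting \eqref{E:Planar} and along a subsequence,
\[
\|X-y^-\|_\infty\to0\quad\text{and}\quad\|Y-y^+\|_\infty\to0\qquad\text{in probability.}
\]
\end{theorem}

\begin{remark}[A comparison with the smooth case]
The extra drift of \cite{Dh} has size $\delta$ and comes from the average delay of the control. The one in Theorem \ref{T:Sharp} is $(1-\beta)\sqrt\delta/\eps$ to leading order. It arises because sampling changes the distribution of the state on the scale $r$ of one noise increment. These drifts are comparable with $\eps$ when $\delta\asymp\eps$ and $\delta\asymp\eps^4$, respectively. Our results do not contain those of \cite{Dh}, which allow degenerate noise and unbounded smooth drifts.
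\end{remark}

\section{Comparison of the sampled and continuous-time systems}\label{S:Comparison}
In Section \ref{SS:Theorems} we derive Theorems \ref{T:Renyi} and \ref{T:Regimes} from two propositions about a skeleton of the paths. The propositions are proved in Section \ref{SS:Props}.

\subsection{Proofs of Theorems \ref{T:Renyi} and \ref{T:Regimes}}\label{SS:Theorems}
Suppose $\lambda\le1$. Call a sampling interval $(i\delta,(i+1)\delta]\cap[0,T]$ \emph{marked} if it contains an observation time or a jump time of $N$. The last interval is marked because $t_m=T$. Starting from the left, cut each maximal run of unmarked intervals into \emph{blocks} of $\lfloor\eps^2/\delta\rfloor$ intervals, allowing the last block of the run to be shorter. A full block has length between $\eps^2/2$ and $\eps^2$. We refer to marked intervals and blocks together as \emph{pieces}. They are determined by $N$, and their number is at most
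\begin{equation}\label{E:Pieces}
2m+2N_T+2T/\eps^2,\qquad N_T\triangleq N((0,T]\times E).
\end{equation}
Define the skeleton $\bar X$ by $\bar X_t\triangleq X_s$ if $s\le t<s'$ for some block $(s,s']$, and by $\bar X_t\triangleq X_t$ otherwise. Define $\bar Y$ in the same way. The skeletons are c\`adl\`ag, and they agree with $X$ and $Y$ at the observation times.

\begin{proposition}\label{P:Skeleton}
There is $\gamma=\gamma(n,K)\in(0,1]$ such that, for $2\le q\le\gamma/\lambda$,
\[
\DD_q(\bar Y\|\bar X)+\DD_q(\bar X\|\bar Y)\lesssim q\Lambda^2.
\]
\end{proposition}

\begin{proposition}\label{P:Osc}
If $\lambda\le1$ and $\eta\ge4K\eps^2$, then
\[
\BP(\|X-\bar X\|_\infty>\eta)+\BP(\|Y-\bar Y\|_\infty>\eta)\lesssim(m+T/\eps^2)\,e^{-\eta^2/(C\eps^4)}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:Renyi}]
The observations are functions of the skeletons, so \eqref{E:Renyi} follows from Proposition \ref{P:Skeleton}. If $\lambda\le\gamma/2$, the total variation bound follows by taking $q=2$. If $\lambda>\gamma/2$, it is trivial because $\Lambda\ge\lambda$.

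Write $\BP(\bY\in A)=e^{-I'}$. Applying \eqref{E:Holder} in both directions gives
\[
I'\ge(1-1/q)(I-Cq\Lambda^2),\qquad I\ge(1-1/q)(I'-Cq\Lambda^2).
\]
Hence $|I-I'|\lesssim I/q+q\Lambda^2$. Choosing for $q$ the point of $[2,\gamma/\lambda]$ nearest to $\sqrt I/\Lambda$, we obtain \eqref{E:Ratio}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Regimes}]
In all cases $\lambda\to0$ and $\Lambda=O(\lambda/\eps)$. For $A\in\mathscr A_R$, the right side of \eqref{E:Ratio} is therefore $O(\lambda/\eps^2)=O(\sqrt\delta/\eps^3)$. This proves (iii) and the first claim of (i).

Next, use \eqref{E:Holder} and Proposition \ref{P:Skeleton} with $q=\lambda^{-1/2}$. Since $q\to\infty$ and $\eps^2q\Lambda^2\to0$, the quantities $\eps^2\log\BP(\bar X\in B)$ and $\eps^2\log\BP(\bar Y\in B)$ have the same upper limit and the same lower limit for every Borel set $B$ of paths. By Proposition \ref{P:Osc}, each process is exponentially equivalent to its skeleton at speed $\eps^{-2}$. Exponential equivalence preserves a large deviation principle with a good rate function \cite[Theorem 4.2.13]{DZ}. This completes (i).

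If $\delta=o(\eps^4)$, then $\Lambda\to0$, and so $\tv(\bar X,\bar Y)\to0$. Take a maximal coupling of the skeletons and extend it to $X$ and $Y$ using regular conditional distributions. Proposition \ref{P:Osc} with $\eta=\frac12\eps^2\log(1/\eps)$ gives the stated estimate. If $\delta=O(\eps^4)$, then $\Lambda$ is bounded. By \eqref{E:Holder} with $q=2$, we have $\BP(\bar X\in B)\to0$ if and only if $\BP(\bar Y\in B)\to0$. Take $B=\{w:\|w-y\|_\infty>\eta\}$, where $y$ is the given path and $\eta>0$, and apply Proposition \ref{P:Osc} once more.
\end{proof}

\subsection{Proofs of Propositions \ref{P:Skeleton} and \ref{P:Osc}}\label{SS:Props}
On a block there are no jumps, and we rescale paths by $w\mapsto\eps^{-2}w_{\eps^2t}$. The coefficients become $c(\eps^2x,\eps^2y)$ and $\sigma(\eps^2x)$. They still satisfy Assumptions \ref{A:c} and \ref{A:sigma}, and in the lemmas below we denote them again by $c$ and $\sigma$. The compensator contributes the Borel drift $g(x)\triangleq-\eps\int_EF(\eps^2x,z)\nu(dz)$, with $|g|\le K$. The noise now has size one, and the sampling period is
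\[
h\triangleq\delta/\eps^2=\lambda^2.
\]
With $b(x)\triangleq c(x,x)$, we are led to the following processes, all started at a point $x$:
\begin{align*}
dU_t&=(b+g)(U_t)\,dt+\sigma(U_t)\,dW_t,\\
dV_t&=\{c(V_t,V_{\pi_h(t)})+g(V_t)\}\,dt+\sigma(V_t)\,dW_t,\\
d\xi_t&=\sigma(\xi_t)\,dW_t.
\end{align*}
Let $P_t(x,\cdot)$, $Q_t(x,\cdot)$ and $H_t(x,\cdot)$ be the laws of $U_t$, $V_t$ and $\xi_t$. The semigroup $H$ has generator $\cL\triangleq\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)$. For an integer $k\ge2$ and a bounded Borel function $\varphi$, put
\[
p\triangleq\frac k{k-1},\qquad[\varphi]_t\triangleq(H_t|\varphi|^p)^{1/p},\qquad\text{so that}\qquad\big[[\varphi]_t\big]_s=[\varphi]_{t+s}.
\]
The constants in the next four lemmas do not depend on $k$, $h$, $t$ or $x$.

\begin{lemma}\label{L:Heat}
For $0<t\le1/k$ and bounded Borel $\varphi$,
\begin{align}
|\nabla^iH_t\varphi|&\lesssim(k/t)^{i/2}[\varphi]_t,\qquad i=1,2,3,\label{E:Grad}\\
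[\varphi]_s&\lesssim[\varphi]_t,\qquad t/2\le s\le t.\label{E:Harnack}
\end{align}
\end{lemma}

\begin{lemma}\label{L:Time}
For $kh<t\le1/k$, $t-h\le t'\le t$ and bounded Borel $\psi$,
\[
|\BE\psi(V_t)-\BE\psi(V_{t'})|\lesssim(k\lambda+kh/t)\,[\psi]_t(x).
\]
\end{lemma}

\begin{lemma}\label{L:Short}
There is $C_{\ref{L:Short}}\ge1$ such that, for $0<t\le1/(2k)$,
\[
\int\Big|\frac{dQ_t(x,\cdot)}{dP_t(x,\cdot)}-1\Big|^kdP_t(x,\cdot)\le(C_{\ref{L:Short}}\,k\lambda)^k.
\]
The same bound holds with $P$ and $Q$ exchanged.
\end{lemma}

\begin{lemma}\label{L:Unit}
There is $\gamma_1=\gamma_1(n,K)\in(0,1]$ such that, for every integer $q$ with $2\le q\le\gamma_1/\lambda$ and every multiple $t\in(0,1]$ of $h$,
\[
\int\Big(\frac{dQ_t(x,\cdot)}{dP_t(x,\cdot)}\Big)^qdP_t(x,\cdot)\le1+Cq^2\lambda^2.
\]
The same bound holds with $P$ and $Q$ exchanged.
\end{lemma}

These lemmas are proved in Section \ref{S:Lemmas}. In the next two proofs we return to the original scale.

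\begin{proof}[Proof of Proposition \ref{P:Skeleton}]
Take $\gamma\triangleq\gamma_1/2$. By monotonicity in $q$, it suffices to treat integers $2\le q\le\gamma_1/\lambda$. Condition on $N$. The pieces and the jump times and marks are then deterministic, and $W$ is still a Brownian motion. On each marked interval we record the whole path, and on each block we record only its final value. Every piece starts at a sampling time. Thus, for both $X$ and $Y$, the conditional law of a record given the earlier ones depends only on the state at the start of the piece.

Consider the density of this conditional law for $Y$ with respect to the one for $X$. Its $q$th moment is at most $\exp(Cq^2\lambda^2)$ for every starting state. On a block this is Lemma \ref{L:Unit}. On a marked interval the two equations have the same diffusion coefficient and the same jump maps, and their drifts differ by at most $2K$. The bound then follows from Girsanov's theorem and \eqref{E:Girsanov}, with $\Theta=2K^2/\eps$ and $t\le\delta$.

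Since $N$ has the same law in both systems, the likelihood ratio of $N$ and all the records is the product of these densities. We integrate out the records from last to first and use \eqref{E:Pieces}. With $a\triangleq2Cq^2\lambda^2$, the $q$th moment of the product is at most
\[
\BE\exp\big(a(m+N_T+T/\eps^2)\big)=\exp\big(a(m+T/\eps^2)+T\nu(E)(e^a-1)\big).
\]
As $a\lesssim1$ and $\nu(E)\le K/\eps^2$, the exponent is $\lesssim q^2\Lambda^2$. The skeleton is a function of $N$ and the records, so $\DD_q(\bar Y\|\bar X)\lesssim q\Lambda^2$. The argument is symmetric in $X$ and $Y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:Osc}]
Condition on $N$. On a block, the drift and the compensator move the state by at most $2K\eps^2\le\eta/2$. Each coordinate of the Brownian integral has quadratic variation at most $K^2\eps^4$ there. By the exponential martingale inequality, the state moves farther than $\eta$ from its value at the start of the block with probability at most $2n\,e^{-\eta^2/(C\eps^4)}$. Sum over the blocks and take the expectation of \eqref{E:Pieces}.
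\end{proof}

\section{Proofs of Lemmas \ref{L:Heat} through \ref{L:Unit}}\label{S:Lemmas}

\begin{proof}[Proof of Lemma \ref{L:Heat}]
By Assumption \ref{A:sigma}, the flow $x\mapsto\xi_s$ is three times differentiable \cite{Ku}. Its derivatives $J_i\triangleq\nabla_x^i\xi$ solve $dJ_i=(\nabla\sigma(\xi)J_i+S_i)\,dW$, where
\[
S_1=0,\qquad|S_2|\lesssim|J_1|^2,\qquad|S_3|\lesssim|J_1|^3+|J_1||J_2|.
\]
Apply \eqref{E:BDG} and the inequalities of H\"older and Gronwall successively for $i=1,2,3$. Because $ks\le1$, this gives $\|J_i(s)\|_{6k/i}\lesssim1$ for $s\le1/k$.

For $\varphi\in C_b^3$, the Bismut--Elworthy--Li formula \cite{EL} reads
\[
\nabla H_t\varphi(x)=\BE[\varphi(\xi_t)B_t],\qquad B_t\triangleq\frac1t\int_0^t\big(\sigma^{-1}(\xi_s)J_1(s)\big)^\top dW_s.
\]
By \eqref{E:BDG}, $\|\nabla_x^jB_t\|_{6k/(j+1)}\lesssim\sqrt{k/t}$ for $j=0,1,2$. Differentiate the formula $i-1$ times. Each resulting term is the expectation of some $\nabla^j\varphi(\xi_t)$, $j<i$, multiplied by a factor whose $L^{2k}$ norm is $\lesssim\sqrt{k/t}$. H\"older's inequality yields
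\[
|\nabla^iH_t\varphi|\lesssim\sqrt{k/t}\,\sum_{j<i}[\nabla^j\varphi]_t,\qquad i=1,2,3.
\]
For $i=1$ this is \eqref{E:Grad}. For $i=2$ and then $i=3$, apply it at time $t/2$ to $H_{t/2}\varphi$, and use the preceding cases together with $k/t\ge1$.

A bounded Borel $\varphi$ is the bounded almost everywhere limit of its mollifications $\varphi_j$. The kernel $H_t$ has a density with a Gaussian upper bound, so $[\varphi_j-\varphi]_t\to0$ locally uniformly in space and in $t>0$. Applying \eqref{E:Grad} to $\varphi_j-\varphi_{j'}$ shows that the derivatives converge too. This proves \eqref{E:Grad}, and it shows that $H_t\varphi$ is a classical solution of $\partial_tu=\cL u$ for $t>0$.

The parabolic Harnack inequality \cite{KS} states that a nonnegative solution in the cylinder $(t-2\rho^2,t]\times B(y,\rho)$ satisfies $u(t-\rho^2,y)\lesssim u(t,y)$, uniformly in $\rho\le1$. Taking $u(t,\cdot)=H_t|\varphi|^p$ and $\rho^2=t-s$ gives \eqref{E:Harnack}.
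\end{proof}

We record two facts for use in the next two proofs. Let $Z$ be $U$ or $V$, and let $a_s$ be its drift, so that $|a_s|\le2K$. The law of $Z$ on $[0,1/k]$ has a positive Girsanov density $\cE$ with respect to the law of $\xi$, and $\|\cE\|_{2k}\lesssim1$ by \eqref{E:Girsanov}. H\"older's inequality gives
\begin{equation}\label{E:Transfer}
\BE\big[[\varphi]_u(Z_s)\big]\lesssim[\varphi]_{u+s}(x),\qquad s\le1/k.
\end{equation}
Next, It\^o's formula for $H_{t-s}\varphi(Z_s)$ gives
\begin{equation}\label{E:Duhamel}
\BE\varphi(Z_t)=H_t\varphi(x)+\int_0^t\BE[a_s\cdot\nabla H_{t-s}\varphi(Z_s)]\,ds,\qquad0<t\le1/k.
\end{equation}
This holds first for smooth $\varphi$, and then for bounded Borel $\varphi$ by the approximation just used.

\begin{proof}[Proof of Lemma \ref{L:Time}]
Subtract the identities \eqref{E:Duhamel} for $V$ and $\psi$ at the times $t$ and $t'$. Since $t'\ge t/2$, Lemma \ref{L:Heat} gives
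\[
|H_t\psi-H_{t'}\psi|\le\int_{t'}^t|\cL H_u\psi|\,du\lesssim(kh/t)[\psi]_t.
\]
For $s\le t-kh$ we have $t'-s\ge(t-s)/2$, and therefore
\[
|\nabla H_{t-s}\psi-\nabla H_{t'-s}\psi|\le\int_{t'-s}^{t-s}|\nabla\cL H_u\psi|\,du\lesssim h\Big(\frac k{t-s}\Big)^{3/2}[\psi]_{t-s}.
\]
By \eqref{E:Transfer}, these times contribute at most a constant multiple of $[\psi]_t(x)$ times
\begin{equation}\label{E:Int}
\int_0^{t-kh}h\Big(\frac k{t-s}\Big)^{3/2}ds\le2k\sqrt h=2k\lambda.
\end{equation}
For $s>t-kh$ we bound the two integrands separately, using \eqref{E:Grad}, \eqref{E:Transfer} and $[\psi]_{t'}\lesssim[\psi]_t$. Each contributes at most a constant multiple of $[\psi]_t(x)\int_0^{kh}\sqrt{k/u}\,du=2k\lambda[\psi]_t(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Short}]
Let $f_t^U$ and $f_t^V$ be the densities of $P_t(x,\cdot)$ and $Q_t(x,\cdot)$ with respect to $H_t(x,\cdot)$. Let $e_k(t)$ be the norm of $f_t^V-f_t^U$ in $L^k(H_t(x,\cdot))$. Both densities are conditional expectations of Girsanov densities, so $e_k(t)\lesssim1$ for $t\le1/k$. We first show that
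\begin{equation}\label{E:ek}
e_k(t)\lesssim k\lambda,\qquad0<t\le1/k.
\end{equation}

Take a bounded Borel $\varphi$ with $[\varphi]_t(x)\le1$, and put $v_s\triangleq\nabla H_{t-s}\varphi$ and $s'\triangleq\pi_h(s)$. By \eqref{E:Duhamel},
\begin{equation}\label{E:Split}
\BE\varphi(V_t)-\BE\varphi(U_t)=\int_0^t\Big\{\BE[((b+g)\cdot v_s)(V_s)]-\BE[((b+g)\cdot v_s)(U_s)]\Big\}ds+\int_0^t{\sf R}(s)\,ds,
\end{equation}
where
\[
{\sf R}(s)\triangleq\BE\big[\{c(V_s,V_{s'})-b(V_s)\}\cdot v_s(V_s)\big].
\]
By \eqref{E:Grad}, $[v_s]_s(x)\lesssim\sqrt{k/(t-s)}$. The first integrand in \eqref{E:Split} is thus $\lesssim e_k(s)\sqrt{k/(t-s)}$ in absolute value. Also, $|{\sf R}(s)|\lesssim\sqrt{k/(t-s)}$ by \eqref{E:Transfer}. The times $s\le kh$ and $s\ge t-kh$ form a set of measure at most $2kh$, so they contribute $\lesssim k\lambda$ to $\int|{\sf R}|$.

For $kh<s<t-kh$, write ${\sf R}={\sf R}_1+{\sf R}_2+{\sf R}_3$ with
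\begin{align*}
{\sf R}_1(s)&\triangleq\BE\big[\{c(V_s,V_{s'})-c(V_{s'},V_{s'})\}\cdot v_s(V_s)\big],\\
{\sf R}_2(s)&\triangleq\BE\big[b(V_{s'})\cdot\{v_s(V_s)-v_s(V_{s'})\}\big],\\
{\sf R}_3(s)&\triangleq\BE[(b\cdot v_s)(V_{s'})]-\BE[(b\cdot v_s)(V_s)].
\end{align*}
Since $c$ is Lipschitz in its first argument, Girsanov's theorem and \eqref{E:BDG} give
\[
|{\sf R}_1(s)|\lesssim\|\cE\|_{2k}\,\|\xi_s-\xi_{s'}\|_{2k}\,\|v_s(\xi_s)\|_p\lesssim\sqrt{kh}\,\sqrt{k/(t-s)}.
\]
The integral of this bound is $\lesssim k\lambda$.

For ${\sf R}_2$, keep $s$ fixed and apply It\^o's formula to $v_s(V_u)$ for $u\in[s',s]$. The factor $b(V_{s'})$ is known at time $s'$, so the stochastic integral contributes nothing. By Lemma \ref{L:Heat} and \eqref{E:Transfer},
\[
|{\sf R}_2(s)|\lesssim\int_{s'}^s\BE\big[(|\nabla v_s|+|\nabla^2v_s|)(V_u)\big]du\lesssim\Big(\frac k{t-s}\Big)^{3/2}\int_{s'}^s[\varphi]_{t-s+u}(x)\,du\lesssim h\Big(\frac k{t-s}\Big)^{3/2}.
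\]
The last step uses $t/2\le t-h\le t-s+u\le t$. By \eqref{E:Int}, the integral is again $\lesssim k\lambda$.

For ${\sf R}_3$, apply Lemma \ref{L:Time} at time $s$ to $\psi=b\cdot v_s$. As $kh/s\le\sqrt{kh/s}$, we get
\[
|{\sf R}_3(s)|\lesssim\big(k\lambda+\sqrt{kh/s}\,\big)\sqrt{k/(t-s)}.
\]
The integral of the right side over $[0,t]$ is $k\lambda(2\sqrt{kt}+\pi)\lesssim k\lambda$.

Now let $e^*\triangleq\sup_{0<t\le1/k}e^{-Akt}e_k(t)$, where $A>0$. This number is finite. Taking the supremum over $\varphi$ in \eqref{E:Split}, we find
\[
e^*\le Ck\lambda+Ce^*\int_0^\infty e^{-Aku}\sqrt{k/u}\,du=Ck\lambda+C\sqrt{\pi/A}\;e^*.
\]
A large enough $A=A(n,K)$ gives \eqref{E:ek}.

Finally, let $t\le1/(2k)$. Jensen's inequality and \eqref{E:Girsanov} show that $\int(f_t^U)^{2-2k}dH_t(x,\cdot)\le e^{Ck^2t}\le e^{Ck}$. By the Cauchy--Schwarz inequality and \eqref{E:ek} with $2k$ in place of $k$,
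\[
\int\Big|\frac{f_t^V}{f_t^U}-1\Big|^kf_t^U\,dH_t(x,\cdot)\le e_{2k}(t)^k\Big(\int(f_t^U)^{2-2k}dH_t(x,\cdot)\Big)^{1/2}\le(Ck\lambda)^k.
\]
This last step is symmetric in $U$ and $V$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Unit}]
Let $\rho_t(x,\cdot)$ be a jointly measurable version of $dQ_t(x,\cdot)/dP_t(x,\cdot)$. We first extend Lemma \ref{L:Short} to times $t\le1$, losing only a constant factor.

Let $k$ be an even integer with $a\triangleq eC_{\ref{L:Short}}k\lambda\le1/2$. Then $h\le1/(4k)$. We can therefore choose multiples $0=s_0<\dots<s_l=t$ of $h$ with gaps at most $1/(2k)$ and with $l\le4k$. Set
\[
\eta_i\triangleq\rho_{s_i-s_{i-1}}(U_{s_{i-1}},U_{s_i})-1,\qquad L_i\triangleq\prod_{j\le i}(1+\eta_j),\qquad L_0\triangleq1.
\]
Both $U$ and $V$ are Markov at multiples of $h$. Hence $L_l$ is the likelihood ratio of the two chains at the times $s_i$, and $\rho_t(x,U_t)=\BE[L_l\,|\,U_t]$. Let $\BE_{i-1}$ denote conditional expectation given the past at time $s_{i-1}$. By Lemma \ref{L:Short} and the inequality $\binom kj\le(ek/j)^j$,
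\begin{equation}\label{E:eta}
\BE_{i-1}\eta_i=0,\qquad\binom kj\BE_{i-1}|\eta_i|^j\le a^j\quad(2\le j\le k).
\end{equation}
The binomial formula gives $\BE_{i-1}(1+\eta_i)^k\le1+\sum_{j\ge2}a^j\le3/2$. Thus $\|L_i\|_k\le(3/2)^{l/k}\le6$ for all $i$.

Put $\alpha_i\triangleq\max(\|L_i-1\|_k,12a)$, and expand the $k$th power of $L_i-1=(L_{i-1}-1)+L_{i-1}\eta_i$. Since $k$ is even, \eqref{E:eta} and H\"older's inequality give
\[
\|L_i-1\|_k^k\le\alpha_{i-1}^k+\sum_{j=2}^k\alpha_{i-1}^{k-j}(6a)^j\le\tfrac32\,\alpha_{i-1}^k.
\]
It follows that $\alpha_l\le(3/2)^{l/k}\,12a\le72a$. By Jensen's inequality, $\|\rho_t(x,U_t)-1\|_k\le72a$.

If $\gamma_1$ is small, this applies to every even $k\le q+1$. Hence $\|\rho_t(x,U_t)-1\|_j\le C'j\lambda$ for $2\le j\le q$, where $C'\triangleq144\,eC_{\ref{L:Short}}$. Decrease $\gamma_1$ so that $eC'\gamma_1\le1/2$. As $\rho_t(x,U_t)$ has mean one, a last binomial expansion gives
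\[
\BE[\rho_t(x,U_t)^q]\le1+\sum_{j=2}^q(eC'q\lambda)^j\le1+2(eC'q\lambda)^2.
\]
The proof is unchanged if $U$ and $V$ are exchanged.
\end{proof}

\section{Analysis at the critical scales}\label{S:Critical}
Throughout this section we are in the setting \eqref{E:Planar}, with $r=\eps\sqrt\delta$ and $\lambda\le1$. The first coordinate $Z$ of either system will solve a closed equation
\[
dZ_t=f(\widetilde Z_t)\,dt+\eps\,dW^{(1)}_t,\qquad Z_0=0,
\]
with $f$ Borel and $|f|\le3$. To treat both systems at once, we set
\[
(\widetilde Z_t,\beta_*)\triangleq(Z_t,1)\ \text{ for }X,\qquad(\widetilde Z_t,\beta_*)\triangleq(Z_{\pi_\delta(t)},\beta)\ \text{ for }Y.
\]
We also put $\mu\triangleq(1+\beta)/2$, so that $\beta<\mu<1$. Both theorems rest on the following lemma, whose proof is given at the end of the section.

\begin{lemma}\label{L:Average}
Let $v\in\{0,2\}$. There are processes $M$ and $M'$, determined by $W^{(1)}$, such that
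\[
\BE\big[\|M\|_\infty^2+\|M'\|_\infty^2\big]\le C\delta,\qquad\BE\,e^{\theta M_1}\le e^{C\delta\theta^2}\quad(\theta\in\BR),
\]
and the following holds almost surely. For every interval $[s,t]\subset[0,1]$ on which $f(\widetilde Z)=v+\sin(\widetilde Z/r)$,
\begin{align}
\Big|\int_s^t\cos(\widetilde Z_\tau/r)\,d\tau+\beta_*\lambda(t-s)-(M_t-M_s)\Big|&\le C\lambda^2,\label{E:cos}\\
\Big|\int_s^t\sin(\widetilde Z_\tau/r)\,d\tau-(M'_t-M'_s)\Big|&\le C\lambda.\label{E:sin}
\end{align}
Here $C$ is an absolute constant.
\end{lemma}

\subsection{Proofs of Theorems \ref{T:Sharp} and \ref{T:Selection}}

\begin{proof}[Proof of Theorem \ref{T:Sharp}]
By \eqref{E:cos} with $v=0$, the second coordinate at time $1$ equals
\[
\eps W^{(2)}_1+S,\qquad S=-\beta_*\lambda+M_1+O(\lambda^2).
\]
Here $S$ and $M_1$ are independent of $W^{(2)}$, and the error term has a deterministic bound.

(i) We have $\lambda=\ell$. Let $A\triangleq\{y:y_2\ge-\mu\ell\}$, and take $\ell$ so small that the error term is at most $(1-\beta)\ell/4$. The variable $\eps W_1^{(2)}+M_1$ is sub-Gaussian with variance parameter at most $C\eps^2$. Hence both $\BP(X_1\in A)$ and $\BP(Y_1\notin A)$ are at most $e^{-\ell^2/(C\eps^2)}$. On the other hand $|S|\le1$, so $\BP(X_1\in A)\ge\BP(\eps W_1^{(2)}\ge1)$.

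(ii) We have $\lambda=\ell\eps$ and $\|M_1\|_2\lesssim\ell\eps^2$. Thus $S/\eps\to-\beta_*\ell$ in probability.

(iii) We have $\lambda=\ell\eps^2$. The variable $\zeta\triangleq S/\eps^2$ tends to $-\beta_*\ell$ in probability, and $\BE\,e^{4|\zeta|}$ stays bounded. Let $\bar\Phi$ be the standard normal tail function. The second coordinate is at least $1$ with probability $\BE\,\bar\Phi(1/\eps-\eps\zeta)$. The ratio $\bar\Phi(1/\eps-\eps z)/\bar\Phi(1/\eps)$ tends to $e^z$ locally uniformly in $z$. It is at most $e^{2|z|}$, because $\log\bar\Phi$ is concave and $|(\log\bar\Phi)'(1/\eps)|\le2/\eps$. By uniform integrability, the probability is $\bar\Phi(1/\eps)(e^{-\beta_*\ell}+o(1))$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Selection}]
The idea is to let oscillations of the feedback push $X$ and $Y$ in opposite directions, by more than the noise does. A relay then amplifies the difference. We use laws of the form
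\[
\kappa(y)=\big(f(y_1),\ u(y_1)+\operatorname{sgn}(y_2)\ind_{\{y_1>1\}}\big).
\]
Call a pair $(f,u)$ of Borel functions \emph{admissible} if $1\le f\le3$, $|u|\le2$, $(f,u)=(2,0)$ outside $(0,1/8)$, and $\int_\BR u/f=0$. For such a pair define
\begin{gather*}
\Psi(z)\triangleq\int_0^z\frac1f,\qquad G(z)\triangleq\int_0^z\frac uf,\\
y^\pm_t\triangleq\Big(\Psi^{-1}(t),\ G(\Psi^{-1}(t))\pm(t-\Psi(1))^+\Big).
\end{gather*}
Since $\Psi(1)\le9/16$, the paths $y^-$ and $y^+$ differ on $[0,1]$. If two admissible pairs agree outside $(0,a)$, their corresponding paths differ by at most $Ca$, with $C$ absolute.

\emph{Step 1: adding one scale.} Fix $a\in(0,1/8)$ and an admissible pair $(f_0,u_0)$ of bounded variation that equals $(2,0)$ on $(0,a)$. Write $\Psi_0$, $G_0$ and $y^{0,\pm}$ for the objects attached to it. For $(\eps,\delta)$ in the given sequence, let
\[
J\triangleq\big(a/2,\ a/2+2\pi r\lfloor a/(4\pi r)\rfloor\big)\subset(a/2,a).
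\]
Let $(f,u)=(f_0,u_0)$ outside $J$, and on $J$ set
\[
f(z)\triangleq2+\sin(z/r),\qquad u(z)\triangleq\cos(z/r)+\mu\lambda\,\frac{f(z)-\sqrt3}{2-\sqrt3}.
\]
Over a period, $\cos/(2+\sin)$ has mean $0$ and $1/(2+\sin)$ has mean $1/\sqrt3$. Hence $\int_Ju/f=0$. For small $\lambda$, the pair $(f,u)$ is therefore admissible, and it has bounded variation. We claim that, for the feedback built from $(f,u)$ and an absolute constant $C_*$,
\begin{equation}\label{E:Claim}
\BP(\|X-y^{0,-}\|_\infty\le C_*a)\to1,\qquad\BP(\|Y-y^{0,+}\|_\infty\le C_*a)\to1.
\end{equation}

Put $\omega\triangleq\sqrt{\eps\lambda}$. Our hypotheses say that $\lambda\to0$ and $\lambda/\eps\to\infty$, so $\sqrt\delta\le\eps\ll\omega\ll\lambda$. We work on the event
\[
\eps\|W\|_\infty+3\delta+\|M\|_\infty+\|M'\|_\infty\le\omega,
\]
where $M$ and $M'$ come from Lemma \ref{L:Average} with $v=2$. Its probability tends to one. The path $A_t\triangleq\int_0^tf(\widetilde Z_s)\,ds$ increases with slope in $[1,3]$, and $|\widetilde Z_t-A_t|\le\omega$. For any function $\psi$ of bounded variation, a change of variables gives
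\[
\Big|\int_0^t\psi(\widetilde Z_s)\,dA_s-\int_0^{A_t}\psi\Big|\le\int_\BR\operatorname{Var}(\psi;[z-\omega,z+\omega])\,dz=2\omega\operatorname{Var}(\psi).
\]
We use this with $\psi=u_0/f_0$ and with $\psi=1/f_0$. Note that $u_0f/f_0=u_0$, that $|f/f_0-1|\le\frac12\ind_J$, and that $\widetilde Z$ spends time at most $a/2+2\omega$ in $J$. For small $\eps$, uniformly in $t$, we obtain
\begin{equation}\label{E:Old}
\int_0^tu_0(\widetilde Z_s)\,ds=G_0(A_t)+o(\lambda),\qquad|\Psi_0(A_t)-t|\le a.
\end{equation}

Let $[s_1,s_2]$ be the set of times at which $A$ lies in $J$ at distance at least $2\omega$ from its endpoints. Then $\widetilde Z\in J$ on $[s_1,s_2]$, and $\widetilde Z$ spends additional time at most $6\omega$ in $J$. By \eqref{E:sin},
\[
a/2+o(1)=A_{s_2}-A_{s_1}=2(s_2-s_1)+o(1).
\]
Hence $s_2-s_1=a/4+o(1)$ and $\int_{s_1}^{s_2}(f(\widetilde Z_s)-\sqrt3)\,ds=(2-\sqrt3)a/4+o(1)$. Together with \eqref{E:cos}, this gives
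\begin{equation}\label{E:New}
\int_0^1(u\ind_J)(\widetilde Z_s)\,ds=(\mu-\beta_*)\lambda a/4+o(\lambda).
\end{equation}

For $t\ge1/5$, both $A_t$ and $\widetilde Z_t$ exceed $1/8$, so $G_0(A_t)=0$ and $u(\widetilde Z_t)=0$. For $t\le1/4$ we have $\widetilde Z_t<1$, so the relay is off. As $u=u_0+u\ind_J$, equations \eqref{E:Old} and \eqref{E:New} show that the second coordinate at time $1/5$ equals $(\mu-\beta_*)\lambda a/4+o(\lambda)$. It is negative for $X$ and positive for $Y$.

From then on, its drift is either zero or has the sign of a value it took after time $1/5$, while the noise moves it by at most $2\omega=o(\lambda)$. It therefore never changes sign. The relay thus contributes the Lebesgue measure of $\{s\le t:\widetilde Z_s>1\}$, with a minus sign for $X$ and a plus sign for $Y$. By \eqref{E:Old}, this measure differs from $(t-\Psi_0(1))^+$ by at most $a+\omega$, and $|A_t-\Psi_0^{-1}(t)|\le3a$. Finally, the contribution of $u\ind_J$ is at most $a+4\omega$ at all times. This proves \eqref{E:Claim}.

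\emph{Step 2: induction.} Start with $(f_0,u_0)\equiv(2,0)$ and $a_1\triangleq1/10$. Given $(f_{k-1},u_{k-1})$ and $a_k$, apply Step 1. Choose $(\eps_k,\delta_k)$ beyond the earlier choices in the sequence, so that both probabilities in \eqref{E:Claim} are at least $1-1/k$. Let $(f_k,u_k)$ be the resulting admissible pair. It equals $(2,0)$ on $(0,a_k/2)$.

Keep $(\eps_k,\delta_k)$ fixed, and replace $(f_k,u_k)$ by any admissible pair that agrees with it outside $(0,a)$. By Girsanov's theorem, for either system, the relative entropy of the old path law with respect to the new one is at most
\[
C\eps_k^{-2}\,\BE\int_0^1\ind_{\{0<\widetilde Z_t<a\}}\,dt.
\]
The expectation is taken under $(f_k,u_k)$, and it tends to zero as $a\searrow0$ by dominated convergence. We can thus choose $a_{k+1}\in(0,a_k/2)$ so that any such replacement on $(0,a_{k+1})$ changes both path laws by at most $1/k$ in total variation.

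The pairs $(f_k,u_k)$ converge pointwise to an admissible pair that agrees with $(f_k,u_k)$ outside $(0,a_{k+1})$ for every $k\ge0$. Let $\kappa$ and $y^\pm$ be attached to this limit. For this $\kappa$ and $(\eps,\delta)=(\eps_k,\delta_k)$, each of the events $\|X-y^-\|_\infty\le Ca_k$ and $\|Y-y^+\|_\infty\le Ca_k$ has probability at least $1-2/k$. Since $a_k\to0$, the theorem follows.
\end{proof}

\subsection{Proof of Lemma \ref{L:Average}}

\begin{proof}
Let $\Gamma$ denote convolution with the standard normal density. For a trigonometric polynomial $\chi$, define
\[
\cA\chi(z)\triangleq
\begin{cases}
\frac12\chi''(z)+\lambda(v+\sin z)\chi'(z)&\text{for }X,\\
(\Gamma\chi)\big(z+\lambda(v+\sin z)\big)-\chi(z)&\text{for }Y.
\end{cases}
\]
Then $\cA\chi=\cA_0\chi+\lambda\cA_1\chi+O(\lambda^2)$ uniformly in $z$, where
\[
(\cA_0\chi,\cA_1\chi)\triangleq
\begin{cases}
\big(\frac12\chi'',\ (v+\sin)\chi'\big)&\text{for }X,\\
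\big(\Gamma\chi-\chi,\ (v+\sin)(\Gamma\chi)'\big)&\text{for }Y.
\end{cases}
\]
The operator $\cA_0$ multiplies the $j$th Fourier mode by $-j^2/2$ or by $e^{-j^2/2}-1$. It is therefore invertible on trigonometric polynomials of mean zero.

Take $\chi_0\triangleq2\cos$ for $X$ and $\chi_0\triangleq\cos/(1-e^{-1/2})$ for $Y$. In both cases
\[
\cA_0\chi_0=-\cos,\qquad\cA_1\chi_0=-2\beta_*(v+\sin)\sin.
\]
The last function has mean $-\beta_*$. We can thus solve $\cA_0\chi_1=-\cA_1\chi_0-\beta_*$, and also $\cA_0\chi_2=-\sin$. This gives
\begin{equation}\label{E:Corrector}
\cA(\chi_0+\lambda\chi_1)=-\cos-\beta_*\lambda+O(\lambda^2),\qquad\cA\chi_2=-\sin+O(\lambda).
\end{equation}

Let $\chi\triangleq\chi_0+\lambda\chi_1$ and $\vartheta_t\triangleq\widetilde Z_t/r$. For $X$ and $Y$, respectively, set
\[
M_t\triangleq\sqrt\delta\int_0^t\chi'(\vartheta_\tau)\,dW^{(1)}_\tau,\qquad M_t\triangleq\delta\sum_{0\le i<\lfloor t/\delta\rfloor}\Big(\chi(\vartheta_{(i+1)\delta})-\BE\big[\chi(\vartheta_{(i+1)\delta})\,\big|\,\vartheta_{i\delta}\big]\Big).
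\]
Define $M'$ in the same way from $\chi_2$. For $X$ these are martingales with quadratic variation $O(\delta)$. For $Y$ they are martingales with at most $1/\delta$ increments, each of size $O(\delta)$. The moment bounds follow from Doob's inequality, together with the exponential martingale bound for $X$ and the Azuma--Hoeffding bound for $Y$.

Note that $\delta/r=\lambda$ and $\eps\sqrt\delta/r=1$. On an interval $[s,t]$ as in the statement, It\^o's formula for $X$, or a telescoping sum for $Y$, therefore gives
\[
\delta\{\chi(\vartheta_t)-\chi(\vartheta_s)\}=\int_s^t\cA\chi(\vartheta_\tau)\,d\tau+M_t-M_s+O(\delta).
\]
The term $O(\delta)$ accounts for the incomplete sampling intervals at the two ends. The same identity holds for $\chi_2$ and $M'$. Since $\delta\le\lambda^2$, inserting \eqref{E:Corrector} proves \eqref{E:cos} and \eqref{E:sin}.
\end{proof}

\section{Conclusions and future research directions}\label{S:Conclusion}
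Under Assumptions \ref{A:c}--\ref{A:F}, the effect of sampling on the law of the system is controlled by the single parameter $\sqrt\delta/\eps$, whatever the feedback law. Comparing this parameter with $1$, $\eps$ and $\eps^2$ gives the thresholds $\eps^2$, $\eps^4$ and $\eps^6$. For $n\ge2$, all three are sharp over this class.

Several questions are not settled here. Our upper bounds hold for $n=1$, but the examples need two coordinates, so we make no claim of sharpness for scalar systems. The proof relies on uniform ellipticity and on a finite jump intensity, and degenerate or pure-jump noise may lead to other exponents. Finally, the bound \eqref{E:Renyi} grows linearly in $T$, so it does not by itself reach the exponentially long times that govern exit problems and invariant measures.

\end{document}
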